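# A SHARP ITERATION BOUND FOR THE BEST–RITTER ALGORITHM ON STRICTLY CONVEX PROBLEMS WITH NONNEGATIVE VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best and Ritter proved that their conjugate direction algorithm for quadratic programming is finite. We determine its worst-case iteration count for $n$ nonnegative variables and a positive definite Hessian with condition number at most $\kappa$. Started at the origin, the algorithm finds the exact solution in at most $32\kappa n$ iterations, whatever the linear term. For $1\le\kappa\le2^{n/16}$, examples show that this is best possible up to an absolute constant factor. With two-sided bounds the count is $O(\kappa n^{3/2})$, and it can be $\Omega(n\log n)$ for bounded $\kappa$. The examples concern the algorithm's own rule of dropping a constraint with the most negative multiplier.

AMS Subject Classification: 90C20, 90C60, 65K05.

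Key Words: Quadratic programming, conjugate directions, active set methods, nonnegative least squares, condition number.

## SIGNIFICANCE AND EXPLANATION

The usual proof that an active set method terminates shows only that no set of active constraints recurs. This allows exponentially many iterations, although in practice a small multiple of the number of variables is often enough.

For strictly convex problems with nonnegative variables, we show that the worst possible multiple is proportional to the condition number, over an exponentially large range of condition numbers. Well-conditioned problems are therefore solved exactly in linearly many iterations. However, the condition number cannot be replaced by its square root, as the theory of conjugate gradients might suggest, or by any other function that grows more slowly.

## 1. Introduction

Let $C$ be a symmetric positive definite $(n,n)$ matrix, and write a prime for the transpose. Our subject is the problem

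$$\min\{F(x)=c'x+\tfrac12x'Cx \mid a_i'x\le b_i,\ i=1,\ldots,m\}. \tag{1}$$

As in Best and Ritter [2], a feasible point is given, arithmetic is exact, and the constraints active at any feasible point have linearly independent gradients. Theorem 3 of [2] states that the algorithm of that paper reaches the minimizer $x^*$ in finitely many iterations. We ask how far this statement can be strengthened.

For a nonempty set $W$ of constraints with linearly independent gradients, let $A_W$ have the rows $a_i'$, $i\in W$. Choose $0<\mu\le L$ such that, for every such $W$,

$$\text{all eigenvalues of } A_WC^{-1}A_W' \text{ lie in } [\mu,L], \tag{2}$$

and put $\kappa=L/\mu$. If the constraints are bounds on the variables, these matrices are principal submatrices of $C^{-1}$ up to signs. In that case we take $\mu=1/\lambda_{\max}(C)$ and $L=1/\lambda_{\min}(C)$, so that $\kappa$ is the spectral condition number of $C$.

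Section 2 describes the algorithm. In Section 3 we show that it changes its conjugate directions at most $2n+32\kappa m$ times. If $a_1,\ldots,a_m$ are linearly independent, the same number bounds all iterations. This covers the constraints $x\ge0$. For these, with $x_0=0$, the iterates are those of the Lawson–Hanson method [9], apart from the treatment of ties.

Fujishige, Kitahara and Végh [5] bound the iterations of the Lawson–Hanson method by a polynomial in the dimensions, the norm of the matrix and its circuit imbalance. Their result allows a singular Hessian, but is not linear in the dimension. Our analysis is closer to that of Zhang [10] for orthogonal matching pursuit, which never removes a variable. He charges iterations to components of the solution according to their size, and obtains $O(\kappa\log\kappa)$ iterations per nonzero component, with a restricted condition number $\kappa$. We use the same idea, and Hardy's inequality lets us avoid the logarithm.

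In Section 4 we construct problems with constraints $x\ge0$ which require $\Omega(\kappa n)$ iterations, for $1\le\kappa\le2^{n/16}$. Exponential examples are known for Wolfe's method [3], and for active set methods with a concave objective under every pivot rule [1]. Disser and Mosis [4] recently gave the first exponential example for the Lawson–Hanson method, by transferring lower bounds from the simplex method. Our starting point is also a simplex example, the Klee–Minty cube [8] in the scaling of Kitahara and Mizuno [7]. The new point is that the count matches an upper bound in $\kappa$ and $n$ simultaneously. We know of no earlier result of this kind.

Section 5 treats linearly dependent gradients. For two-sided bounds we prove the estimate $O(\kappa n^{3/2})$ and show that $O(\kappa n)$ is false. The exact order in that case remains open.

## 2. General Description of an Iteration

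We state the algorithm of [2] in a form that determines its iterates. The updating formulas will not be needed.

At iteration $j$ there are a feasible point $x_j$ and a list of linearly independent *working vectors*. Each is either the gradient of an active constraint or is marked *temporary*. We denote all of them by $a_i$. Initially there are $n$ working vectors. The gradient $g_j=c+Cx_j$ always lies in their span,

$$g_j=\sum_i\gamma_ia_i ,$$

so that the multipliers are the numbers $-\gamma_i$.

The algorithm stores a conjugate basis of the subspace orthogonal to the working vectors. For each working vector $a_k$ it also stores the vector $c_k$ determined by

$$a_k'c_k=1,\qquad a_i'c_k=0\ \ (i\ne k),\qquad Cc_k\in\operatorname{span}\{a_i\}, \tag{3}$$

where $i$ runs through the list [2, Lemma 2]. Thus $\gamma_k=g_j'c_k$.

**Step 1.** If there are temporary vectors, choose one with largest $|\gamma_k|$, and take $s_j=\pm c_k$ with $g_j's_j\ge0$. Otherwise stop if no $\gamma_i$ is positive. If some $\gamma_i$ is positive, choose $k$ with largest $\gamma_k$ and take $s_j=c_k$.

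**Step 2.** Put $x_{j+1}=x_j-\sigma_js_j$. Here $\sigma_j$ is the smaller of the optimal stepsize $g_j's_j/s_j'Cs_j$ and the largest feasible stepsize.

**Step 3.1.** If the optimal stepsize was taken, delete $a_k$ from the list. One conjugate direction is gained.

**Step 3.2.** Otherwise some constraint $l$ has blocked the step. If $a_l$ is independent of the list, append it and keep $a_k$ as a temporary vector. One conjugate direction is lost. This is where the Householder update of [2, Lemma 1] is used.

**Step 3.3.** If instead $a_l$ depends on the list, replace $a_k$ by $a_l$. The conjugate directions do not change.

We follow Section 2 of [2] in removing the initial temporary vectors before any constraint is dropped. Step 1.1 of [2] postpones a temporary vector whose coefficient is exactly zero, whereas we remove it by a step of length zero. The two versions agree when the initial list consists of $n$ active gradients, as it does in all our examples.

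The *initial phase* lasts until no temporary vector is left. It uses Steps 3.1 and 3.3 at most $n$ times in total. The remaining iterations fall into *cycles*. A cycle starts when a constraint $k$ is dropped, continues through Step 3.2 zero or more times, and ends with Step 3.1 or 3.3. We write $\Gamma>0$ for the value of $\gamma_k$ at its start, and put

$$P_j=F(x_j)-F(x_{j+1})\ge0 .$$

**Lemma 1**

a) Every iteration of a cycle satisfies $s_j'Cs_j\le1/\mu$.

b) If $j$ is the last iteration of a cycle and $\bar\gamma=g_{j+1}'s_j$, then the cycle reduces $F$ by at least $\mu(\Gamma^2-\bar\gamma^2)/2$. If it ends with Step 3.1, then $\bar\gamma=0$.

Proof:

During a cycle the working vectors are the gradients of a set $W$ of constraints containing $k$. By (3), $c_k'Cc_k$ is a diagonal element of $(A_WC^{-1}A_W')^{-1}$. Hence (2) gives a).

Put $\gamma=g_j's_j$ and $\gamma^+=g_{j+1}'s_j$. Then $0\le\gamma^+\le\gamma$ and

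$$P_j=\frac{\gamma^2-(\gamma^+)^2}{2s_j'Cs_j}\ge\frac\mu2\bigl(\gamma^2-(\gamma^+)^2\bigr).$$

By (3), $g_{j+1}$ lies in the span of the old list. After Step 3.2 the appended vector therefore has coefficient zero, and $a_k$ has coefficient $\gamma^+>0$. The next iteration uses the new $c_k$ and starts with $\gamma$ equal to this $\gamma^+$. Summation over the cycle proves b). ∎

## 3. The Upper Bound

Let $d_i=b_i-a_i'x^*$, and let $m_*$ be the number of positive $d_i$. We first show that the largest coefficient $\Gamma$ cannot stay small for long.

**Lemma 2**

If at least one cycle occurs, there are positive numbers $\theta_0\ge\theta_1\ge\cdots$ such that

a) $\Gamma\ge\theta_j$ whenever a cycle starts at iteration $j$,

b) $\sum_jP_j/\theta_j^2\le8Lm_*$.

Proof:

Put $t_j=2L(F(x_j)-F(x^*))$. Let a cycle start at $x_j$, with working constraints $W$. The multipliers at $x^*$ are unique and nonnegative, so $x_j\ne x^*$ and $t_j>0$. Since $a_i'(x_j-x^*)=d_i$ for $i\in W$, convexity gives

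$$\frac{t_j}{2L}\le g_j'(x_j-x^*)=\sum_{i\in W}\gamma_id_i\le\Gamma\sum_{i\in W}d_i . \tag{4}$$

In particular $m_*\ge1$. From (2) and the optimality of $x^*$,

$$\sum_{i\in W}d_i^2\le L(x_j-x^*)'C(x_j-x^*)\le t_j . \tag{5}$$

Arrange the positive $d_i$ in increasing order. Starting at $0$, lay out consecutive intervals of lengths $d_i^2$. Let $h$ be the function on $(0,\infty)$ which equals $1/d_i$ on the interval belonging to $d_i$ and vanishes beyond the last interval. Then $h$ is nonincreasing and $\int h^2=m_*$. Its mean value

$$\psi(t)=\frac1t\int_0^th(u)\,du,\qquad \psi(0)=h(0+),$$

is positive and nonincreasing. Hardy's inequality [6, Theorem 327] states that

$$\int_0^\infty\psi(t)^2\,dt\le4\int_0^\infty h(t)^2\,dt=4m_* .$$

Define $\theta_j=1/(2L\psi(t_j))$. These numbers are nonincreasing because the $t_j$ are.

The sum $\sum_{i\in W}d_i$ is the integral of $h$ over a set whose measure is at most $t_j$, by (5). It is therefore at most $t_j\psi(t_j)$, and (4) gives a). Finally,

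$$\sum_j\frac{P_j}{\theta_j^2}=2L\sum_j(t_j-t_{j+1})\psi(t_j)^2\le2L\int_0^\infty\psi(t)^2\,dt\le8Lm_* . \qquad∎$$

**Theorem 3**

Let $C$ be positive definite and let $\kappa$ be defined by (2). For the algorithm of Section 2:

a) At most $16\kappa m_*$ cycles end with Step 3.1.

b) Steps 3.1 and 3.2 are used at most $2n+32\kappa m_*$ times in total.

c) If $a_1,\ldots,a_m$ are linearly independent, there are at most $2n+32\kappa m_*$ iterations.

The term $2n$ can be omitted if the initial list has no temporary vector.

Proof:

By Lemmas 1b) and 2a), a cycle ending with Step 3.1 contributes at least $\mu/2$ to the sum in Lemma 2b). This proves a).

There are no conjugate directions at the start, so Step 3.2 is used no more often than Step 3.1. Together with a) and the bound for the initial phase, this gives b).

A constraint which blocks a step in a cycle satisfies $a_l's_j<0$. By (3) it is different from every constraint in the list, including $k$. Under the assumption of c), Step 3.3 is thus confined to the initial phase. That phase uses Steps 3.1 and 3.3 at most $n$ times together, and c) follows. Without initial temporary vectors the initial phase is empty. ∎

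For the constraints $x\ge0$ and the starting point $0$, the bound is $32\kappa$ times the number of positive components of $x^*$. No lower bound on these components or on the optimal multipliers is required.

## 4. Detailed Formulation of the Example

We now show that Theorem 3c) is sharp. A suitably penalized Klee–Minty cube of dimension $H$ has condition number $O(2^H)$ and produces about $2^H$ cycles. Disjoint copies would give only the order $\kappa n/\log\kappa$. We therefore let many cubes share most of their variables. They will be the paths from the roots to the leaves of a forest, and the algorithm will traverse them one after another.

Let $R,H\ge1$ be integers. In this section the constants in $O(\cdot)$ do not depend on $R$, $H$ or $\delta$, and $\delta>0$ is a sufficiently small absolute constant.

The forest has levels $1,\ldots,H$, with $R$ leaves on level $H$ and its roots on level 1. Going from the leaves toward the roots, we alternate between two operations. The first gives every node its own parent. The second gives a common parent to each pair of nodes, with a separate parent for a node left over.

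Level $\ell$ then has $\lceil R/2^{\lfloor(H-\ell)/2\rfloor}\rceil$ nodes, so the total number of nodes is $N\le4R+H$. The subtree of a node on level $\ell$ has at most $4/\eta_\ell$ nodes, where

$$\eta_\ell=2^{(\ell-H)/2},\qquad \sum_\ell\eta_\ell<4 .$$

Put

$$\varepsilon=\delta2^{-H},\qquad \beta_\ell=4(2^\ell-1),\qquad \rho_\ell=\beta_1+\cdots+\beta_\ell,\qquad \rho_0=0 .$$

Direct calculation gives

$$\varepsilon2^\ell=\delta\eta_\ell^2,\qquad \beta_\ell-\rho_{\ell-1}=4\ell,\qquad \rho_\ell+3\ell\le2^{\ell+3},\qquad \beta_{\ell+1}\le3\beta_\ell . \tag{6}$$

Each node $\nu$ has three nonnegative variables $p_\nu,q_\nu,v_\nu$, and each leaf has a fourth, $z_\nu$. The pairs $p,q$ form the cubes. The variables $v$ control the first iterations, and $z_\nu$ starts the cube belonging to the leaf $\nu$.

For a node $\nu$ on level $\ell$ with parent $\pi$, define its *input* and its *residual* by

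$$I_\nu=\beta_\ell+p_\pi-q_\pi,\qquad r_\nu=p_\nu+q_\nu-I_\nu .$$

For a root put $I_\nu=\beta_1$. With $\ell$ denoting the level of $\nu$, the objective function is

$$\begin{aligned}F={}&\sum_\nu\Bigl[\tfrac12r_\nu^2+2q_\nu+\tfrac\varepsilon2(p_\nu-\rho_\ell)^2+\tfrac\varepsilon2(q_\nu-\rho_\ell)^2+\tfrac12(v_\nu-q_\nu-7\beta_\ell)^2\Bigr]\\&+\sum_{\nu\text{ a leaf}}\Bigl[\tfrac\varepsilon2(z_\nu+p_\nu-q_\nu-\rho_H)^2-2z_\nu\Bigr].\end{aligned} \tag{7}$$

Let $\zeta_\nu=\varepsilon(z_\nu+p_\nu-q_\nu-\rho_H)$ for a leaf and $\zeta_\nu=0$ otherwise. With sums taken over the children $\chi$ of $\nu$,

$$\begin{aligned}\partial F/\partial p_\nu&=r_\nu-\sum r_\chi+\varepsilon(p_\nu-\rho_\ell)+\zeta_\nu,\\ \partial F/\partial q_\nu&=r_\nu+\sum r_\chi+2+\varepsilon(q_\nu-\rho_\ell)-\zeta_\nu-\partial F/\partial v_\nu,\\ \partial F/\partial v_\nu&=v_\nu-q_\nu-7\beta_\ell,\\ \partial F/\partial z_\nu&=\zeta_\nu-2 .\end{aligned} \tag{8}$$

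Give $p_\nu$ and $q_\nu$ the *weight* $w_\ell=2-\eta_\ell\in[1,2)$, and give $v_\nu$ and $z_\nu$ the weight $1/10$. The problem presented to the algorithm has as its unknowns the variables divided by their weights. This scaling affects only the choice in Step 1. We may therefore work with (7), and let Step 1 release a variable for which weight times partial derivative is most negative.

The Hessian form $Q$ of (7) is a sum of squares. Each square involves at most four variables, and each variable occurs in a bounded number of them. Hence $Q(x)=O(\|x\|^2)$. The inequalities

$$v^2\le2(v-q)^2+2q^2,\qquad z^2\le3(z+p-q)^2+3p^2+3q^2$$

give $Q(x)\ge\varepsilon\|x\|^2/6$. Since all weights lie in $[1/10,2]$, the Hessian $C$ of the scaled problem satisfies

$$\operatorname{cond}(C)\le K_02^H \tag{9}$$

with an absolute constant $K_0\ge1$, once $\delta$ is fixed.

We first examine the parts of the forest outside the cube being traversed. Call a variable *stationary* at a point if the partial derivative with respect to it vanishes there. A node *rests* if every node of its subtree, itself included, is of one of the following types.

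- Type A: $q=0$, $p$ is stationary, $v$ is zero or stationary, and $z=0$ in the case of a leaf.
- Type B: the node is a leaf, $p=0$, and $q,v,z$ are stationary.

In the next two lemmas the point is not assumed to be feasible.

**Lemma 4**

Let a node $\nu$ on level $\ell$ rest.

a) Every residual in its subtree has absolute value at most $8\varepsilon|I_\nu-\rho_\ell|/\eta_\ell$.

b) Suppose also that $0<I_\nu\le2^{\ell+3}$. Then, throughout the subtree, the residuals are $O(\delta)$ and the stationary variables named in the two types are positive. The derivative with respect to $q$ at a node of type A, or $p$ at a node of type B, is positive. At a leaf of type A, $\partial F/\partial z=-2+O(\delta)$.

Proof:

For a node $\alpha$ of the subtree, on level $i$, put $\xi_\alpha=p_\alpha+q_\alpha-\rho_i$. Let $\xi_\alpha^-$ be the corresponding number for its parent if $\alpha\neq\nu$, and put $\xi_\nu^-=I_\nu-\rho_\ell$. Then $r_\alpha=\xi_\alpha-\xi_\alpha^-$. For either type, (8) gives

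$$r_\alpha-\sum r_\chi+\varepsilon_\alpha\xi_\alpha=0, \tag{10}$$

where the sum is over the children of $\alpha$. Here $\varepsilon_\alpha=2\varepsilon$ for a leaf of type A, and $\varepsilon_\alpha=\varepsilon$ otherwise.

Thus $\xi_\alpha$ is an average, with positive weights, of $\xi_\alpha^-$, the values at the children, and $0$. By considering a largest and a smallest $\xi_\alpha$, we see that all of them lie between $0$ and $I_\nu-\rho_\ell$. Adding (10) over the subtree of $\alpha$ expresses $-r_\alpha$ as a sum of at most $4/\eta_\ell$ terms, each of absolute value at most $2\varepsilon|I_\nu-\rho_\ell|$. This proves a).

Under the assumption of b),

$$p_\alpha+q_\alpha\ge\min\{\rho_\ell,I_\nu\}>0 .$$

Stationary variables $v$ and $z$ are then positive by (8). By a) and (6), the residuals and the numbers $\varepsilon\xi_\alpha$ and $\varepsilon\rho_i$ are $O(\delta)$. For type A we have $\zeta=O(\delta)$ and $\partial F/\partial v\le0$, so that $\partial F/\partial q\ge2-O(\delta)$, and $\partial F/\partial z=-2+O(\delta)$ at a leaf. For type B we have $\zeta=2$, so that $\partial F/\partial p=2+O(\delta)$. ∎

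Next fix a path from a root to a leaf, and index its variables and residuals by their levels. Given signs $\tau_1,\ldots,\tau_H$, call $p_\ell$ *selected* if $\tau_\ell=1$, and $q_\ell$ selected if $\tau_\ell=-1$.

**Lemma 5**

Suppose all nodes off the path rest. On the path, suppose that the selected variables, all $v_\ell$, and $z_H$ are stationary, and that $p_\ell q_\ell\ge0$ for all $\ell$. Then:

a) The numbers $p_\ell+q_\ell$, $v_\ell$ and $z_H$ are positive, and the conclusions of Lemma 4b) hold at all nodes off the path.

b) The derivative $f_\ell$ with respect to the unselected member of $p_\ell,q_\ell$ satisfies

$$f_\ell=-2\tau_\ell\tau_{\ell+1}\cdots\tau_H+O(\delta),\qquad w_1|f_1|>w_2|f_2|>\cdots>w_H|f_H| .$$

Proof:

Let $Y=\max\{1,|r_1|,\ldots,|r_H|\}$. Since $p_\ell q_\ell\ge0$, each of $|p_\ell|$, $|q_\ell|$ and $|p_\ell-q_\ell|$ is at most $|p_\ell+q_\ell|$. Induction from the root gives

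$$|p_\ell+q_\ell|\le\rho_\ell+\ell Y=O(2^\ell Y). \tag{11}$$

If the node on level $\ell$ has a child off the path, that child has residual $O(\delta\eta_\ell Y)$, by Lemma 4a) and (6). Put $y_\ell=1+r_\ell$ and $y_{H+1}=-1$. As $\zeta_H=2$, (8) becomes, for $\ell=1,\ldots,H$,

$$\frac{\partial F}{\partial p_\ell}=y_\ell-y_{\ell+1}+O(\delta\eta_\ell Y),\qquad \frac{\partial F}{\partial q_\ell}=y_\ell+y_{\ell+1}+O(\delta\eta_\ell Y). \tag{12}$$

Stationarity of the selected variable gives $y_\ell=\tau_\ell y_{\ell+1}+O(\delta\eta_\ell Y)$. Because $\sum\eta_\ell<4$,

$$y_\ell=-\tau_\ell\cdots\tau_H+O(\delta Y).$$

Hence $Y\le2+O(\delta Y)$, and so $Y\le3$ for small $\delta$.

By (6) and (11), a node on level $\ell$ which is a root or has its parent on the path now satisfies

$$\ell+3\le I_\nu\le2^{\ell+3} .$$

Thus Lemma 4b) applies to every maximal subtree off the path. On the path, $p_\ell+q_\ell\ge\ell$. Both $p_\ell$ and $q_\ell$ are then nonnegative, so $v_\ell=q_\ell+7\beta_\ell>0$. Also $z_H=2/\varepsilon+\rho_H-p_H+q_H>0$ for small $\delta$. This proves a).

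One of the two derivatives in (12) is zero. Adding them gives $f_\ell=2y_\ell+O(\delta\eta_\ell)$. This yields the first assertion of b), and also $|f_\ell|-|f_{\ell+1}|=O(\delta\eta_\ell)$. Since $w_\ell-w_{\ell+1}=(\sqrt2-1)\eta_\ell$,

$$w_\ell|f_\ell|-w_{\ell+1}|f_{\ell+1}|\ge\bigl(2(\sqrt2-1)-O(\delta)\bigr)\eta_\ell>0 . \qquad∎$$

**Lemma 6**

Started at the origin with all bounds in the working list, the algorithm performs exactly $2N+R(2^{H+1}-1)$ iterations on the scaled problem, however ties are broken.

Proof:

Call a variable *free* if the gradient of its bound is not in the list. For a set $S$ of variables, let $x(S)$ be the unique point at which the variables in $S$ are stationary and all others vanish. A cycle starts at $x(S)$, where $S$ is the free set.

By (3), each step keeps the free variables stationary while the released variable $k$ increases. Consequently, if $S$ is the current free set and $x(S\cup\{k\})\ge0$, the step goes to that point and ends the cycle with Step 3.1.

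*The first $2N$ iterations.* Call a node *awake* if its variable $p$ is free. We show by induction that during these iterations:

- the children of an awake node are awake;
- no $q$ or $z$ is free;
- $v_\nu$ is free only if $\nu$ is awake.

For any such free set $S$, the awake nodes rest at $x(S)$. The top node of a maximal awake subtree has input $\beta_\ell$. Hence Lemma 4b) applies, and $x(S)\ge0$.

A node $\nu$ which is not awake has $r_\nu=-\beta_\ell$. By (6) and (8),

$$\partial F/\partial q_\nu\ge-\beta_\ell-2\beta_{\ell+1}+7\beta_\ell+2-O(\delta)>0 .$$

If one of its children is not awake, then $\partial F/\partial p_\nu\ge\beta_{\ell+1}-\beta_\ell-O(\delta)>0$. Otherwise call $\nu$ *ready*. In that case $\partial F/\partial p_\nu=-\beta_\ell+O(\delta)$.

The variables with negative derivatives are therefore the following.

| Variable | Weight times absolute derivative |
|---|---|
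| $p$ at a ready node on level $\ell$ | greater than $0.7\beta_\ell$ |
| $v$ on level $\ell$, not yet free | $0.7\beta_\ell\ge2.8$ |
| $z$ | $0.2+O(\delta)$ |

If $\nu$ is not awake, its subtree contains a ready node, so $v_\nu$ is not chosen. No $z$ is chosen while some $p$ or $v$ is not free. Thus each iteration frees one variable and preserves the three properties. After $2N$ iterations all $p$ and $v$ are free, and every node rests.

*Starting a cube.* Suppose that every node rests and all $v$ are free. By Lemma 4b), the only negative derivatives belong to variables $z$ at leaves of type A. If there is no such leaf, the algorithm stops.

Otherwise it releases one of these variables. Apply Lemma 5 to the path ending at that leaf, with all $\tau_\ell=1$. It shows that the point belonging to the enlarged free set is feasible. That point is reached in one iteration.

*Traversing the cube.* Suppose a cycle starts in the situation of Lemma 5, with the selected variables free and the unselected ones at their bounds. Define

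$$T=\sum\{2^{\ell-1}\mid\tau_\ell\cdots\tau_H=1\}.$$

Initially $T=2^H-1$. If $T>0$, Lemma 5b) shows that the algorithm releases the unselected variable on the smallest level $\ell$ with $\tau_\ell\cdots\tau_H=1$. Indeed, its weighted derivative has absolute value at least $2-O(\delta)$, whereas off the path only the values $0.2+O(\delta)$ compete.

Lemma 5 holds at every feasible point of the search ray. The derivative with respect to the released variable therefore stays negative on the feasible part of the ray, and the optimal stepsize is infeasible. By Lemma 5a), only the selected variable on level $\ell$ can block the step. Its bound is appended in Step 3.2.

Now apply Lemma 5 with $\tau_\ell$ reversed. The point belonging to the exchanged free set is feasible, and the next iteration reaches it. Thus the cycle has two iterations and reverses $\tau_\ell$.

This reversal changes the lowest nonzero binary digit of $T$ and all digits below it. Hence $T$ decreases by one. After $2^H-1$ cycles we have $T=0$, which means $\tau_H=-1$ and $\tau_1=\cdots=\tau_{H-1}=1$. Every node rests again, and the leaf has changed from type A to type B.

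Each of the $R$ leaves therefore accounts for $1+2(2^H-1)$ iterations. ∎

**Theorem 7**

There is an absolute constant $K>0$ with the following property. For every $n$ and every $\kappa$ with $1\le\kappa\le2^{n/16}$, there is a problem

$$\min\{c'x+\tfrac12x'Cx\mid x\ge0\}$$

in $n$ variables, with $C$ positive definite and $\operatorname{cond}(C)\le\kappa$, on which the algorithm started at the origin performs at least $\kappa n/K$ iterations. In this range the worst-case number of iterations is thus $\Theta(\kappa n)$.

Proof:

If $\kappa<2K_0$, take $C=I$ and $c=-(1,\ldots,1)'$. There are $n\ge\kappa n/(2K_0)$ iterations.

Otherwise put $H=\lfloor\log_2(\kappa/K_0)\rfloor$ and $R=\lfloor n/16\rfloor$. Then $1\le H\le n/16$ and $R\ge n/32$. The example has $3N+R\le13R+3H\le n$ variables, and its condition number is at most $\kappa$ by (9).

Fill up to $n$ with uncoupled variables having positive linear costs and Hessian entries within the existing spectral range. These are never released. By Lemma 6 there are at least $R2^H\ge\kappa n/(64K_0)$ iterations. The matching upper bound is Theorem 3c). ∎

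Some exponential restriction on $\kappa$ is necessary, since no free set starts two cycles and there are only $2^n$ free sets.

Scaling the Hessian to unit diagonal does not improve the order. To see this, put $D=2\max_iC_{ii}$ in the example. For each $i$, add a variable $u_i\ge0$ and the term

$$\tfrac12\bigl(\sqrt D\,u_i-\sqrt{D-C_{ii}}\,x_i-M\bigr)^2 .$$

All diagonal entries become $D$, the dimension doubles, and the condition number grows by at most a constant factor. For large $M$ the $u_i$ are released first. They then remain positive and stationary, so the added terms vanish and the original run follows.

## 5. The Linearly Dependent Case

When the gradients are dependent, Theorem 3 leaves Step 3.3 uncounted. For general constraints, the number of these steps is not bounded by any polynomial in $\kappa$, $m$ and $n$.

This is shown by the cube of [7, 8], written as $|x_i-2^i|\le x_{i-1}$, $i=1,\ldots,n$, with the constant $1$ in place of $x_0$. Divide the $i$-th pair of constraints by $2-i/n$, and minimize $Mx_n+\frac12x'x$ for large $M$. At the vertex with $x_i=2^i+\tau_ix_{i-1}$, the coefficient $\gamma_i/M$ tends to $(2-i/n)\tau_i\cdots\tau_n$ as $M\to\infty$. Starting with all $\tau_i=1$, the counter of Lemma 6 gives $2^n-1$ iterations, all using Step 3.3.

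Here one may take $\kappa=O(n^2)$. Indeed, the constraint matrix has bounded norm, and before scaling each row has at most two nonzero entries, equal to $\pm1$. The inverse of a nonsingular matrix with such rows has its entries in $\{0,\pm\frac12,\pm1\}$.

For bounds on the variables the situation is better. Within a cycle, Step 3.3 then occurs only when the released variable reaches its opposite bound. Its partial derivative must change sign before it can be released again.

**Theorem 8**

Let $C$ be positive definite with condition number $\kappa$. Let each variable be restricted to a closed interval of positive, possibly infinite, length, with no other constraints. Then the algorithm of Section 2 performs $O(\kappa n^{3/2})$ iterations, with an absolute constant.

Proof:

The initial phase has at most $2n$ iterations, and $m_*\le2n$. Call a cycle *short* if $\bar\gamma>\Gamma/2$ in Lemma 1b). A short cycle ends with Step 3.3. Every other cycle contributes at least $3\mu/8$ to the sum in Lemma 2b), so there are $O(\kappa n)$ other cycles.

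Let $J_1$ consist of the last iterations of the short cycles, and let $J_2$ consist of all remaining iterations in cycles. By the preceding count and Theorem 3b), $|J_2|=O(\kappa n)$.

Since $\lambda_{\max}(C)=1/\mu$,

$$\|g_{j+1}-g_j\|^2\le\sigma_j^2\,s_j'Cs_j/\mu .$$

For $j\in J_1$ we have $P_j\ge\sigma_j\Gamma/2\ge\sigma_j\theta_j/2$. Lemmas 1a) and 2b) give

$$\sum_{j\in J_1}\frac{\|g_{j+1}-g_j\|}{\theta_j}\le\sum_{j\in J_1}\frac{\sigma_j}{\mu\theta_j}\le\frac2\mu\sum_j\frac{P_j}{\theta_j^2}\le16\kappa m_* . \tag{13}$$

Every iteration satisfies $\sigma_j^2s_j'Cs_j\le2P_j$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in J_2}\frac{\|g_{j+1}-g_j\|}{\theta_j}\le\bigl(16\kappa m_*|J_2|\bigr)^{1/2}=O(\kappa n). \tag{14}$$

After a short cycle the released variable, with index $i$ say, is at its opposite bound with multiplier $\bar\gamma>\Gamma/2$. All later $\theta_j$ are at most $\Gamma$. If this variable is released again, the intervening iterations therefore satisfy

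$$\sum_j|(g_{j+1}-g_j)_i|/\theta_j\ge\tfrac12 .$$

For fixed $i$ these stretches of iterations are disjoint, and at most one short cycle is not followed by such a stretch. Summing over $i$, and using $\|\cdot\|_1\le\sqrt n\,\|\cdot\|$ with (13) and (14), we obtain $|J_1|\le n+O(\kappa n^{3/2})$. ∎

Our last example shows that the linear bound of Theorem 3c) does not extend to this case.

**Theorem 9**

For every integer $N\ge4$ there is a problem of the kind in Theorem 8, with at most $3N$ variables and $\operatorname{cond}(C)\le3360$, on which the algorithm started at the origin performs $\Omega(N\log N)$ iterations.

Proof:

For integers $1\le f\le\sqrt N$ put $\phi_f(t)=8\sin(\pi ft/N)$, and let $\alpha_t=2-t/N$ for $t=1,\ldots,N$. Form a matrix $B$ with $N$ columns which contains, for each $f$, exactly $\lfloor N/f^2\rfloor$ copies of the row with entries

$$\frac{\phi_f(t)-\phi_f(t-1)}{\alpha_t}=\frac{16}{\alpha_t}\,\sin\frac{\pi f}{2N}\,\cos\frac{\pi f(t-\frac12)}{N}.$$

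There are fewer than $2N$ rows. The cosine vectors for different $f$ are orthogonal and have squared norm $N/2$. Since $\alpha_t\ge1$,

$$\|B\|^2\le\max_f\ \frac N{f^2}\cdot256\Bigl(\frac{\pi f}{2N}\Bigr)^2\cdot\frac N2=32\pi^2<320 .$$

For a sufficiently small $\omega>0$, minimize

$$\tfrac12u'u-\alpha'u+y'Bu+320\,y'y\quad\text{subject to}\quad u\ge0,\quad 0\le y_i\le\omega .$$

From $2|y'Bu|\le\frac23u'u+480\,y'y$ it follows that the eigenvalues of the Hessian lie in $[1/3,1120]$.

In the rest of the proof $o(1)$ refers to $\omega\to0$ with $N$ fixed. A variable $u_t$ at its bound has derivative $-\alpha_t+o(1)$. Once released, it is stationary at the end of that cycle. It then keeps the value $\alpha_t+o(1)$ and never blocks a step. Thus $u_1,\ldots,u_N$ are released in this order.

When $u_{t+1}$ is chosen, every coefficient $\gamma_i$ is below $2$. At that moment a variable $y_i$ belonging to the frequency $f$ has derivative $\phi_f(t)+o(1)$. Its lower bound must therefore be in the working list if $\phi_f(t)\ge4$, and its upper bound must be there if $\phi_f(t)\le-4$.

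At integers nearest to $(k-\frac12)N/f$, $k=1,\ldots,f$, the values of $\phi_f$ alternate in sign and exceed $4$ in absolute value. These integers lie between $1$ and $N-1$. Hence $y_i$ is released at least $f-1$ times. Each release starts a different cycle, so the number of cycles is at least

$$\sum_{f\le\sqrt N}(f-1)\Bigl\lfloor\frac N{f^2}\Bigr\rfloor\ge\frac N2\sum_{f\le\sqrt N}\frac{f-1}{f^2}=\Omega(N\log N). \qquad∎$$
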